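\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\size}{\mathit{size}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\title{An Entropy Law for the Worst-Case Span of\\
Probabilistic Recurrences with a Fixed Split Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tassarotti's tail bound for the span of a randomized divide-and-conquer
algorithm uses very little information about how inputs are split. In its
standard application the recursion has bounded depth, the subproblems of
an input of size $x$ have total size at most $x$, and the largest has
expected size at most $\alpha x$ for a fixed $\alpha<1$. We determine the
best tail bound that follows from these hypotheses, up to a factor
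depending only on $\alpha$, for every non-decreasing toll $b$, every size
and every threshold.

With $u(x)=\sum_{j\ge0}b(\alpha^jx)$, the worst-case probability that the
span exceeds $2u(x)+wb(x)$ is of order $\min(1,\alpha^we^{-H(x)})$, where
$H(x)$ is an entropy of the increments of the toll. For independent
recursive calls there is a phase transition at $\alpha=3/4$. Below it $H$
is the Shannon entropy, above it $H$ is an explicit larger multiple, and
at $3/4$ an iterated logarithm appears. We also solve the problem for
arbitrarily dependent calls. It follows that ignoring independence, as a
union bound does, costs only a constant factor for all tolls if and only
if $\alpha>3/4$.
\end{abstract}

\section{Introduction}

The span of a randomized parallel divide-and-conquer algorithm is
described by a recurrence
\begin{equation}\label{eq:rec}
S(x)=b(x)+\max_{i=1}^n S(h_i(x)),
\end{equation}
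in which $h_1(x),\dots,h_n(x)$ are the random sizes of the subproblems
and $S(x)=0$ for $x\le1$. Throughout, the \emph{toll} $b$ is a
non-decreasing function on $[0,\infty)$ that vanishes on $[0,1]$.

Karp~\cite{Karp} showed that when $n=1$, a bound on the expected size of
the subproblem is enough to control the tail of $S$.
Tassarotti~\cite{Tas} extended this to several calls. In his applications
to quicksort and to search trees, the information used is that, for a
constant $\alpha\in(0,1)$,
\begin{equation}\label{eq:hyp}
\sum_{i=1}^n h_i(x)\le x
\qquad\text{and}\qquad
\E\Big[\max_{i=1}^n h_i(x)\Big]\le\alpha x .
\end{equation}
Let $u(x)=\sum_{j\ge0}b(\alpha^jx)$, which solves
$u(x)=b(x)+u(\alpha x)$.

\begin{thm}[{\cite[Theorem 3]{Tas}, with $g_1(x)=x$ and $m(x)=\alpha x$}]
\label{thm:tas}
Assume \eqref{eq:rec} and \eqref{eq:hyp}, and that the recursion from
each input has bounded depth. If $b$ is continuous, and strictly
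increasing where it is positive, then for $x\ge1$ and positive integers
$w$,
\[
\Pr[S(x)>u(x)+wb(x)]\le x\,\alpha^w .
\]
\end{thm}

How far can this be improved without asking for more information? We
answer the question up to a constant factor in the probability. The
answer has two features that are not visible in Theorem~\ref{thm:tas}.

\begin{itemize}
\item It is not a function of $x$, $u(x)$ and $b(x)$ alone. For $b(x)>0$
consider the probability vector
\[
\pi_j=\frac{b(\alpha^jx)-b(\alpha^{j+1}x)}{b(x)},\qquad j=0,1,2,\dots
\]
Since $u(x)/b(x)=\sum_j(j+1)\pi_j$, Theorem~\ref{thm:tas} sees only the
mean of $\pi$. The worst case also depends on its \emph{entropy}.

\item It can depend on whether the recursive calls share randomness. In
the \emph{independent} model the calls are independent once the
subproblems are given. In the \emph{coupled} model their joint law is
arbitrary. Theorem~\ref{thm:tas} is proved with a union bound and holds
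in both.
\end{itemize}

For $\alpha>1/2$, let $\theta$ be the unique positive solution of
\begin{equation}\label{eq:theta}
2\alpha-1+(1-\alpha)4^{-\theta}=\alpha^{1+\theta}.
\end{equation}
We will see that $\theta>1/2$, and that $\theta<1$ exactly when
$\alpha>3/4$. There are four regimes, each with its own function $K$ on
$(0,1]$:
\begin{center}
\begin{tabular}{cll}
regime & model and split ratio & $K(\eps)$\\ \hline
A & independent, $\alpha<3/4$ & $\ln(1/\eps)$\\
B & independent, $\alpha=3/4$ & $\ln(1/\eps)+\ln\ln(e/\eps)$\\
C & independent, $\alpha>3/4$; or coupled, $\alpha>1/2$
  & $\theta^{-1}\ln(1/\eps)$\\
D & coupled, $\alpha\le1/2$ & $0$
\end{tabular}
\end{center}
Put $H(x)=\sum_{j:\,\pi_j>0}\pi_jK(\pi_j)$. Our main result is:

\begin{thm}\label{thm:main}
Fix $\alpha\in(0,1)$ and one of the two models. There is a constant $C$,
depending only on $\alpha$, such that for every toll $b$, every $x$ with
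$b(x)>0$ and every real $w$,
\[
C^{-1}\min\big(1,\alpha^we^{-H(x)}\big)
\;\le\;\sup\Pr[S>2u(x)+wb(x)]\;\le\;
C\min\big(1,\alpha^we^{-H(x)}\big),
\]
and
\[
\Big|\sup\E[S]-2u(x)+\frac{H(x)}{\ln(1/\alpha)}\,b(x)\Big|\le C\,b(x).
\]
The suprema are over all bounded-depth recurrences with toll $b$ that
satisfy \eqref{eq:hyp}, with any number of calls, and all inputs of size
$x$. The law of a split may depend on the input and not just on its size.
\end{thm}

The lower bounds need only $\max(2,\lfloor1/\alpha\rfloor)$ calls. If $b$
is continuous on $(1,\infty)$, they also hold for recurrences whose
splits depend on the size alone.

For instance, the span of parallel quicksort has toll $\ln x$, and a
uniformly random pivot gives $\alpha=3/4$, which is exactly the critical
value. Over all recurrences with this toll, this ratio and independent
calls,
\[
\sup\E[S]=\frac{\ln^2x-\ln x\,(\ln\ln x+\ln\ln\ln x)}{\ln(4/3)}+O(\ln x).
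\]

Here is an informal reason for the entropy, in regime A. Suppose that a
recurrence is designed to outlast a deadline, and that at scale $j$ it
branches when a single call has chance $e^{-K_j}$ of doing so. A large
$K_j$ defers steps to a scale where they are cheaper, and loses time
proportional to $\pi_jK_j$. A small $K_j$ wastes a fraction of about
$e^{-K_j}$ of the probability, because two calls may both succeed. So one
should minimize $\sum\pi_jK_j$ subject to $\sum e^{-K_j}=O(1)$. This is
Shannon's source coding problem~\cite{Shannon}.

We first make the setting precise (\S\ref{sec:setting}). We then
construct the slow recurrences (\S\ref{sec:lower}) and prove that no
recurrence is substantially slower (\S\ref{sec:upper}). We finish with
examples (\S\ref{sec:examples}) and related work
(\S\ref{sec:conclusion}).

\section{Recurrences and Tolls}\label{sec:setting}

As in \cite[Theorem 6]{Tas}, a recurrence is defined on a set of
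instances $z$, each with a size $\size(z)\ge0$. If $\size(z)\le1$ then
$S(z)=0$. Otherwise a discrete random vector $(h_1(z),\dots,h_n(z))$ of
instances is drawn, whose sizes satisfy \eqref{eq:hyp} with
$x=\size(z)$. Given that this vector is $(z_1,\dots,z_n)$, we have
$S(z)=b(\size(z))+\max_iS_i$, where $S_i$ has the law of $S(z_i)$. The
$S_i$ are conditionally independent in the independent model, and have
any joint law in the coupled model. For each $z$ there is a deterministic
bound on the depth of the recursion. An omitted call is a call of size
$0$.

From now on we fix $x$ and $b$ and rescale so that $b(x)=1$. We write
$u=u(x)$, $H=H(x)$ and $\lambda=\ln(1/\alpha)$, and use $t_+=\max(t,0)$
and $\ln_+t=(\ln t)_+$. All constants depend only on $\alpha$ and the
model, and an unadorned $C$ may change between occurrences. Set
\[
d=\max(2,\lfloor1/\alpha\rfloor),\qquad
\tau=(2\alpha-1)_+,\qquad
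\rho=\frac1{\alpha d^2},\qquad
\gamma=\frac{2\ln d}{\lambda}.
\]
Since $\alpha>1/(d+1)$, we have $\rho<1$. Let $A$ be a random variable
that equals $1/\alpha$ with probability $\tau/\alpha$ and equals $\rho$
otherwise.

\begin{lemma}\label{lem:theta}
The number $\E A-1$ has the sign of $\alpha-3/4$. If $\alpha>1/2$, then
\eqref{eq:theta} has a unique positive solution $\theta$. It satisfies
$\E A^\theta=1$ and $\theta>1/2$, and $1-\theta$ has the sign of
$\alpha-3/4$.
\end{lemma}

\begin{proof}
If $\alpha\le1/2$ then $A=\rho<1$. Otherwise
$\psi(t)=\E A^t=\alpha^{-1-t}(2\alpha-1+(1-\alpha)4^{-t})$ is strictly
convex, equals $1$ at $0$, and tends to infinity. Moreover
\[
\psi(1/2)=\frac{3\alpha-1}{2\alpha^{3/2}}<1,\qquad
\psi(1)-1=\frac{(4\alpha-3)(1-\alpha)}{4\alpha^2}.
\]
The inequality holds because $\alpha^{3/2}$ lies strictly above its
tangent at $1$. The claims follow.
\end{proof}

In every regime, therefore,
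\begin{equation}\label{eq:Klip}
K(\eps)-K(\eps')\le2\ln_+(\eps'/\eps)\qquad(0<\eps,\eps'\le1).
\end{equation}
Our examples divide sizes by $d$, so we need to express $u$ and $H$ on
that scale.

\begin{lemma}\label{lem:rebase}
Let $b_j=b(x/d^j)$ and $\pi'_j=b_j-b_{j+1}$. Then
\[
\gamma\sum_{j\ge1}b_j\ge2u-C
\qquad\text{and}\qquad
\sum_{j:\,\pi'_j>0}\pi'_jK(\pi'_j)\le H+C .
\]
\end{lemma}

\begin{proof}
Let $U$ be uniform on $(0,1]$, let $J=\max\{j:b(\alpha^jx)\ge U\}$, and
let $J'=\max\{j:b_j\ge U\}$. These have laws $\pi$ and $\pi'$.
Monotonicity of $b$ gives $J\lambda<(J'+1)\ln d$ and
$J'\ln d<(J+1)\lambda$. As $\E J=u-1$ and $\E J'=\sum_{j\ge1}b_j$, the
first claim follows.

Each value of $J$ is compatible with at most $C$ values of $J'$, and
$\Pr[J=j,J'=j']\le\pi'_{j'}$. Hence $\E[\pi_J/\pi'_{J'}]\le C$. By
\eqref{eq:Klip}, $K(\pi'_{J'})-K(\pi_J)\le2\pi_J/\pi'_{J'}$, and taking
expectations gives the second claim.
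\end{proof}

\section{Lower Bounds}\label{sec:lower}

An instance of size $y$ in our construction will either \emph{stop},
which means that it pays its toll and makes no calls, or make one of two
moves.
\begin{itemize}
\item \emph{Wait.} With probability $\alpha$ make one call of size $y$.
Otherwise make none.
\item \emph{Branch.} With probability $\tau$ make one call of size $y$,
and with probability $d(\alpha-\tau)$ make $d$ calls of size $y/d$.
Otherwise make none.
\end{itemize}
We have $\tau+d(\alpha-\tau)\le1$, and both moves satisfy
\eqref{eq:hyp}.

Suppose that $d$ identical calls each succeed with probability $v$. In
the independent model, at least one succeeds with probability
$\Gamma(v)=1-(1-v)^d$. In the coupled model we can achieve
$\Gamma(v)=\min(1,dv)$: generate a run from a uniform seed in $[0,1)$ so
that the successful seeds form an interval, and give call $i$ the seed
$U+i/d \bmod 1$ for a single uniform $U$. In both cases $\Gamma$ is
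non-decreasing and concave with $\Gamma(0)=0$, so
$\Gamma(cv)\ge c\,\Gamma(v)$ for $0\le c\le1$.

The next lemma gives a profile of success probabilities that the branch
move can sustain.

\begin{lemma}\label{lem:profile}
There are constants $\xi_0\in(0,1)$ and $C_*\ge0$, and a function
$\phi$ on $(0,\infty)$ that vanishes on $[\xi_0,\infty)$ and satisfies
$0\le\phi(\xi)\le\xi$, such that:
\begin{enumerate}
\item[(i)] $\phi(\xi)\le\tau\phi(\xi/\alpha)
  +d(\alpha-\tau)\Gamma(\phi(\rho\xi))$ for all $\xi$;
\item[(ii)] if $0<\eps\le1$ and $\phi(\xi)<(1-\eps/2)\xi$, then
  $\ln(1/\xi)\le K(\eps)+C_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
In regime D take $\xi_0=1/d$ and $\phi(\xi)=\xi$ for $\xi<\xi_0$. Then
$\tau=0$, (i) is an equality for $\xi<\xi_0$, and (ii) holds with
$C_*=\ln d$.

In the other regimes choose a function $\omega_0$ as follows. By
Lemma~\ref{lem:theta} it satisfies
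$\omega_0(\xi)-\E\,\omega_0(A\xi)=\kappa\xi$, with $\kappa$ as shown.
\begin{center}
\begin{tabular}{c|cccc}
 & A & B & C, independent & C, coupled\\ \hline
$\omega_0(\xi)$ & $\xi$ & $\xi\ln(1/\xi)$ & $\xi^\theta-\xi$
  & $\xi^\theta$\\
$\kappa$ & $1-\E A$ & $\E[A\ln A]$ & $\E A-1$ & $0$
\end{tabular}
\end{center}
In the three independent cases $\kappa>0$. In regime B this is Jensen's
inequality, since $A$ is non-constant with mean $1$. Take $\xi_0\le1/d$
so small that $\omega_0$ is positive and increasing on
$(0,\xi_0/\alpha]$ and, in the independent cases,
$d\,\omega_0(\xi_0)\le\kappa$. Let
$f_0(\xi)=1-\omega_0(\xi)/\omega_0(\xi_0)$, and set
$\phi(\xi)=\xi f_0(\xi)$ for $\xi<\xi_0$.

For (i) we may assume $\xi<\xi_0$. Then
$\phi(\xi/\alpha)\ge(\xi/\alpha)f_0(\xi/\alpha)$, so
\[
\tau\phi(\xi/\alpha)+d(\alpha-\tau)\cdot d\,\phi(\rho\xi)
\ge\xi\,\E f_0(A\xi)=\phi(\xi)+\frac{\kappa\xi^2}{\omega_0(\xi_0)} .
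\]
In the coupled model $\Gamma(\phi(\rho\xi))=d\,\phi(\rho\xi)$ and we are
done. In the independent model $\Gamma(v)\ge dv-d^2v^2$. The resulting
loss is at most $d(\alpha-\tau)d^2\rho^2\xi^2\le d\xi^2$, which the last
term covers.

The hypothesis of (ii) implies that $\xi\ge\xi_0$ or
$\omega_0(\xi)>\eps\,\omega_0(\xi_0)/2$. This gives the claim at once
except in regime B. There, with $t=\ln(1/\xi)$ and $\xi<\xi_0$, it gives
$t\le\ln(1/\eps)+\ln t+C$. Since $\ln t\le t/2$, we get
$t\le C\ln(e/\eps)$, and substituting this in $\ln t$ gives
$t\le K(\eps)+C$.
\end{proof}

\begin{thm}\label{thm:lower}
For every real $w$ there are a recurrence with $d$ calls and an instance
of size $x$ such that $\Pr[S>2u+w]\ge C^{-1}\min(1,\alpha^we^{-H})$.
There are also a recurrence with $d$ calls and an instance of size $x$
such that $\E S\ge2u-H/\lambda-C$.
\end{thm}

\begin{proof}
Let $N$ be the last index with $b_N>0$. Put
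$K_j=(K(\pi'_j)+C_*)/\lambda$ if $\pi'_j>0$, and $K_j=0$ otherwise.
Define
\[
B_N=0,\qquad B_j=B_{j+1}+\gamma b_{j+1}-K_j\pi'_j,\qquad
c_j=\prod_{i=j}^{N-1}(1-\pi'_i/2).
\]
Then $c_j\ge1/2$, and Lemma~\ref{lem:rebase} gives
\begin{equation}\label{eq:B0}
B_0\ge2u-H/\lambda-C .
\end{equation}

The instances are pairs $(j,k)$, where $0\le j\le N$ and $k$ is a real
counter. The size of $(j,k)$ is $x/d^j$. A call of the same size is to
$(j,k-1)$, and a smaller call is to $(j+1,k-1+\gamma)$. Writing
$\xi=\alpha^k$, these calls replace $\xi$ by $\xi/\alpha$ and by
$\rho\xi$, respectively. The rule is:
\begin{itemize}
\item If $j=N$, wait when $k\ge1$ and stop otherwise.
\item If $j<N$, stop when $\xi\ge\xi_0$. When $\xi<\xi_0$, wait if
$\phi(\xi/\alpha)\ge(1-\pi'_j/2)\,\xi/\alpha$, and branch if not.
\end{itemize}
The counter decreases within each level, so the depth is bounded.

Say that $(j,k)$ \emph{succeeds} if its span exceeds $B_j+kb_j$, and let
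$P(j,k)$ be the probability of this. In the coupled model, the $d$ calls
of a branch are coupled as described above for this notion of success. At
the last level, $P(N,k)\ge\min(1,\alpha^k)\ge\phi(\xi)$. We claim that
for $j<N$,
\begin{equation}\label{eq:lowerind}
P(j,k)\ge c_{j+1}\min\big(\phi(\xi),(1-\pi'_j/2)\xi\big).
\end{equation}
Note that the right side is at least $c_j\phi(\xi)$. We use induction on
the depth.

If the instance stops then $\phi(\xi)=0$. Otherwise, observe that success
of a call to $(j,k-1)$ implies success of $(j,k)$. If the instance waits,
this gives
\[
P(j,k)\ge\alpha P(j,k-1)\ge c_{j+1}(1-\pi'_j/2)\xi .
\]
Suppose that it branches. Lemma~\ref{lem:profile}(ii), applied at
$\xi/\alpha$, shows that $(k-1)\pi'_j\le K_j\pi'_j$. Therefore
\[
b_j+B_{j+1}+(k-1+\gamma)b_{j+1}
=B_j+kb_j+\big(K_j-(k-1)\big)\pi'_j\ge B_j+kb_j ,
\]
so success of a smaller call also implies success of $(j,k)$. By the
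branching condition, the minimum in \eqref{eq:lowerind} for $(j,k-1)$ is
$\phi(\xi/\alpha)$. Lemma~\ref{lem:profile}(i) now gives
\[
P(j,k)\ge\tau c_{j+1}\phi(\xi/\alpha)
+d(\alpha-\tau)\Gamma\big(c_{j+1}\phi(\rho\xi)\big)\ge c_{j+1}\phi(\xi).
\]
This proves \eqref{eq:lowerind}.

Let $k_1=1+C_*/\lambda$. Lemma~\ref{lem:profile}(ii) with $\eps=1$ shows
that $\phi(\alpha^k)\ge\alpha^k/2$ for $k\ge k_1$. Thus
$P(j,k)\ge\alpha^k/4$ for all $j$ and all $k\ge k_1$. By \eqref{eq:B0},
the instance $(0,k)$ with $k=\max(k_1,2u+w-B_0)$ proves the first
statement.

For the second, add instances $z_0,\dots,z_{\lfloor N/2\rfloor}$, where
$z_i$ has size $x/d^{2i}$. The last of these stops. Every other $z_{i-1}$
makes two independent calls, to $z_i$ and to $(2i,k_1)$. This satisfies
\eqref{eq:hyp} because $d^{-2}<\alpha$. Let $I$ be the first $i$ for
which the call to $(2i,k_1)$ succeeds, with $I=\lfloor N/2\rfloor+1$ if
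there is none. Then $\E I\le4\alpha^{-k_1}$. Since
$B_j\ge B_0-\gamma j$ and $B_N=0$, in either case
$S(z_0)\ge B_0-2\gamma I$. Taking expectations and using \eqref{eq:B0}
completes the proof.
\end{proof}

\emph{Note:} If $b$ is continuous on $(1,\infty)$, the counter can be
hidden in the size. Only finitely many instances of positive size are
reachable. Number them $0,1,2,\dots$ in topological order from the root,
and multiply the size of the $i$th by $(1-t)^i$, keeping the law of the
recursion tree. For small $t>0$ the sizes are distinct and exceed $1$,
every call strictly reduces the size, and \eqref{eq:hyp} still holds. Let
all other sizes stop. As $t\to0$, the span of each of the finitely many
runs converges to its old value. So Theorem~\ref{thm:lower} also holds
for recurrences that depend on the size alone.

\section{Upper Bounds}\label{sec:upper}

As in \cite{Karp,Tas}, we guess a bound and verify it by induction on the
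depth. It is enough to treat regimes A and B using independence, and
regimes C and D without it. Accordingly, put $\chi=1$ in A and B, and
$\chi=0$ in C and D.

Consider one split. Let $p_1\ge p_2\ge\dots\ge0$ be the sizes of the
subproblems as fractions of the size of the input, so that
$\sum p_i\le1$ and $\E p_1\le\alpha$. Define
\[
a_i=p_i^2/\alpha,\qquad \sigma=1-\E\sum_ia_i,\qquad \nu=\E[a_1a_2].
\]
The $a_i$ are the proportions in which the induction will share a
probability among the calls. The quantity $\sigma$ is the part left
unused, and $\nu$ measures the overlap of two independent calls. The
first lemma says that when these losses are small, the $a_i$ must
fluctuate.

\begin{lemma}\label{lem:split}
For every split $\sigma\ge0$, and the following hold.
\begin{enumerate}
\item[(i)] There is a constant $\delta_0>0$ such that
$\sigma+\nu\le\delta_0$ implies $\E\sum a_i^2\ge1+\delta_0$.
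\item[(ii)] If $\alpha>1/2$, then $\E\sum a_i^{1+\theta}\ge1-C\sigma$.
\item[(iii)] If $\alpha>1/2$, then
$\Pr[a_1\ge\alpha^{-1/2}]\ge2\alpha-1-C\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta=p_1-\sum p_i^2$. From $\sum p_i^2\le p_1^2+p_2(1-p_1)$ and
$p_2\le1-p_1$ we get
\begin{equation}\label{eq:Delta}
\Delta\ge(1-p_1)(p_1-p_2)\ge(1-p_1)(2p_1-1)_+\ge0 .
\end{equation}
Since $\alpha\sigma=(\alpha-\E p_1)+\E\Delta$, we have $\sigma\ge0$,
$\E\Delta\le\sigma$ and $\E p_1\ge\alpha-\sigma$.

(i) By \eqref{eq:Delta}, $p_1(1-p_1)\le\Delta+p_2$. Also
$\E p_2\le(\E[p_1^2p_2^2])^{1/4}\le\nu^{1/4}$. Using
$p^4\ge p-3p(1-p)$, we obtain
\[
\E a_1^2\ge\alpha^{-2}\big(\alpha-4\sigma-3\nu^{1/4}\big).
\]
The right side tends to $1/\alpha>1$ as $\sigma+\nu\to0$.

(ii) Let $\ell(p)=\ell_0+\ell_1p$ be the affine function that agrees with
$G(p)=p^{1+2\theta}$ at $1/2$ and $1$. Equation \eqref{eq:theta} says
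that $\ell(\alpha)=\alpha^{1+\theta}$. By convexity $G\ge\ell$ on
$[0,1/2]$, and in particular $\ell_0\le0$. On $[1/2,1]$ the function
$G''$ is bounded, so $G(p)\ge\ell(p)-C(1-p)(2p-1)$ there. Only $p_1$ can
exceed $1/2$, and hence by \eqref{eq:Delta},
\[
\sum_ip_iG(p_i)\ge\ell_0\sum_ip_i+\ell_1\sum_ip_i^2-C\Delta
\ge\ell\Big(\sum_ip_i^2\Big)-C\Delta .
\]
The expectation of the right side is at least
$\ell(\alpha-\alpha\sigma)-C\sigma\ge\alpha^{1+\theta}-C\sigma$. Divide
by $\alpha^{1+\theta}$.

(iii) By \eqref{eq:Delta},
$2p_1-1\le\mathbf 1[p_1\ge\alpha^{1/4}]+\Delta/(1-\alpha^{1/4})$. Take
expectations.
\end{proof}

We now put regimes A, B and C in a common form. Let $\Xi=2/\alpha$. On
$(0,\Xi]$ define, respectively,
\[
\omega(\xi)=\xi,\qquad
\omega(\xi)=\xi\ln(\Lambda/\xi),\qquad
\omega(\xi)=\xi^\theta,
\]
and let $\omega(0)=0$. The constant $\Lambda$ is chosen so large that
$\ln(\Lambda/\Xi)\ge2$ and
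$(1-\lambda/\ln(\Lambda/\Xi))(1+\delta_0)\ge1$. In all three regimes,
\begin{equation}\label{eq:elastic}
1/2\le\xi\omega'(\xi)/\omega(\xi)\le C .
\end{equation}
Consequently there is a constant $C_1$ such that
\begin{equation}\label{eq:decay}
\sqrt{\omega(\xi')}\le C_1e^{-t/4}\sqrt{\omega(\xi)}
\qquad\text{whenever }\xi\le2,\ t\ge0,\ \xi'\le e^{-t}\xi/\alpha .
\end{equation}
The link between $\omega$ and $K$ is
\begin{equation}\label{eq:dual}
\eps\,\big(K(\eps)+\ln\xi\big)\le2\sqrt{\eps\,\omega(\xi)}
\qquad(0<\eps\le1,\ 0<\xi\le\Xi).
\end{equation}
To check this, put $y=\omega(\xi)/\eps$. Since $\ln_+y\le\sqrt y$, it
suffices to show $K(\eps)+\ln\xi\le2\ln_+y$. In regimes A and C the left
side is $\ln y$ or $\theta^{-1}\ln y$. In regime B we have
$\ln(e/\eps)\le\ln_+y+\ln(\Lambda/\xi)$, and so
$\xi\ln(e/\eps)/\eps\le y(1+\ln_+y)\le\max(1,y)^2$.

\begin{lemma}\label{lem:drift}
In regimes A, B and C there are constants $\delta\in(0,1]$ and $C_0>0$
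with the following property. For any split and any $\xi\in(0,2]$, put
\[
y_i=\frac{\omega(a_i\xi)}{\omega(\xi)},\qquad
\mathcal E=\sigma+\frac{\chi\nu\xi}{\omega(\xi)},\qquad
X=\E\sum_ia_iy_i-1+C_0\mathcal E .
\]
Then $X\ge0$ and $\E\sum_ia_i\sqrt{y_i}\le1-\delta+X$.
\end{lemma}

\begin{proof}
Let $R=\E\sum a_iy_i-1$ and $Q=\E\sum a_i(\sqrt{y_i}-1)^2$. Expanding the
square gives
\[
\E\sum_ia_i\sqrt{y_i}\le1+\frac{R-Q}2\le1+X-\frac{X+Q}2 .
\]
So we must show that $X\ge0$, and that $X+Q$ is at least a positive
constant.

In regime A we have $y_i=a_i$ and $\mathcal E=\sigma+\nu$. By
Lemma~\ref{lem:split}(i), either $R\ge\delta_0$ or
$\mathcal E>\delta_0$. Since always $R\ge-1$, taking
$C_0=1+1/\delta_0$ gives $X\ge\delta_0$.

In regimes B and C we first show $R\ge-C\mathcal E$. In regime C this is
Lemma~\ref{lem:split}(ii). In regime B, where $\theta=1$, put
$l=\ln(\Lambda/\xi)\ge2$. Then $\mathcal E=\sigma+\nu/l$, and
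$y_i\ge(1-\lambda/l)a_i$ because $a_i\le1/\alpha$. If
$\sigma+\nu\le\delta_0$, then $R\ge0$ by Lemma~\ref{lem:split}(i) and the
choice of $\Lambda$. Otherwise $1/l\le\mathcal E/\delta_0$, and
Lemma~\ref{lem:split}(ii) gives $R\ge-C\sigma-\lambda/l\ge-C\mathcal E$.

We can therefore choose $C_0$ so that $X\ge\mathcal E\ge\sigma$. If
$a_1\ge\alpha^{-1/2}$ then $y_1\ge\alpha^{-1/4}$ by \eqref{eq:elastic}.
Lemma~\ref{lem:split}(iii) now gives
\[
X+Q\ge\sigma+(\alpha^{-1/8}-1)^2(2\alpha-1-C\sigma)_+ ,
\]
which is bounded away from zero.
\end{proof}

The toll may be very irregular. The next lemma replaces it by a regular
majorant, at a bounded cost in both $u$ and $H$. We describe the size
$xe^{-s}$ by the coordinate $s\ge0$.

\begin{lemma}\label{lem:smooth}
For each $\eta\in(0,1]$ there are positive, continuous, piecewise smooth
functions $\beta$ and $\eps$ on $[0,\infty)$ such that
\begin{gather*}
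\beta(0)=1,\qquad\beta(s)\ge b(xe^{-s}),\qquad
0\le-\beta'\le\eps\beta,\qquad\eps\le\eta,\qquad|(\ln\eps)'|\le2\eta,\\
\int_0^\infty\beta=\lambda u+\frac1\eta,\qquad
\int_0^\infty\eps\beta\le2,\qquad
\int_0^\infty K(\eps)\,|\beta'|\ge H-C_\eta ,
\end{gather*}
where $C_\eta$ depends only on $\alpha$ and $\eta$.
\end{lemma}

\begin{proof}
With $s_j=(j+1)\lambda$, put
\[
\beta(s)=\sum_j\pi_je^{-\eta(s-s_j)_+},\qquad
q(s)=\sum_j\pi_je^{-\eta|s-s_j|},\qquad
\eps=\frac{\eta q}{\beta}.
\]
These are finite sums. If $j\lambda\le s<s_j$, then
$\beta(s)\ge\sum_{i\ge j}\pi_i=b(\alpha^jx)\ge b(xe^{-s})$. We also have
$0\le-\beta'\le\eta q\le\eta\beta$ and $|q'|\le\eta q$. These facts and
termwise integration give every claim except the last.

Let $J$ have law $\pi$, and let $T$ be $s_J$ plus an independent
exponential variable of rate $\eta$. Then $\Pr[T>s]=\beta(s)$. So the
last integral is $\E K(\eps(T))$, and $\beta(T)$ is uniform on $(0,1)$.
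By \eqref{eq:Klip},
\[
H-\E K(\eps(T))\le2\,\E\ln_+\frac{q(T)}{\pi_J\,\beta(T)}
\le2\,\E\frac{q(T)}{\pi_J}+2 .
\]
Finally,
\[
\E\frac{q(T)}{\pi_J}
\le\int_0^\infty q(s)\sum_{j:\,s_j\le s}\eta e^{-\eta(s-s_j)}\,ds
\le\frac{2}{1-e^{-\eta\lambda}} .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:upper}
For every recurrence, every instance of size $x$ and every real $w$, we
have $\Pr[S>2u+w]\le C\alpha^we^{-H}$. Moreover
$\E S\le2u-H/\lambda+C$.
\end{thm}

\begin{proof}
The second statement follows by integrating the first over
$w\ge-H/\lambda$. We prove the first in regimes A, B and C, and return to
D at the end.

\paragraph{The bounding function.}
Choose constants in the following order. Take $c>0$ so small that
\begin{equation}\label{eq:c}
c\,(\omega(\xi)+\xi\omega'(\xi))\le\tfrac12\ \text{ on }(0,\Xi],\qquad
cC_0\,\omega(\Xi)\le1,\qquad cC_0\le\frac1{4\Xi}.
\end{equation}
Take $\eta\in(0,1/8]$ so small that $C_1\eta\le\delta/4$ and
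\begin{equation}\label{eq:eta}
\eps\,(K(\eps)+\ln\Xi)\le1\qquad\text{for all }0<\eps\le\eta .
\end{equation}
Put $M=2/\delta$ and $L=16C_1/(c\delta)$. Finally take
\begin{equation}\label{eq:D}
D=\max\big(4C_1ML,\ 16cM^2L^2e^{\lambda/16}/\lambda\big).
\end{equation}
With $\beta$ and $\eps$ from Lemma~\ref{lem:smooth}, define
\begin{gather*}
B(s)=\frac1\lambda\int_s^\infty
\Big((2+D\eps)\beta-K(\eps)|\beta'|\Big),\qquad
\xi(s,r)=\alpha^{(r-B(s))/\beta(s)},\qquad
\zeta(s)=L\sqrt{\eps(s)},\\
f(\xi,\zeta)=1-c\big(\sqrt{\omega(\xi)}-\zeta\big)_+^2,\qquad
F(\xi,\zeta)=\xi f(\xi,\zeta).
\end{gather*}
For $\xi\le\Xi$, the function $f$ lies in $[1/2,1]$ and is
non-increasing in $\xi$. The function $F$ is non-decreasing in $\xi$,
since $\partial_\xi F\ge1-c\omega-c\xi\omega'$.

We claim that for every instance $z$ of size $xe^{-s}$, with $s\ge0$, and
every $r$ with $\xi(s,r)\le\Xi$,
\begin{equation}\label{eq:claim}
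\Pr[S(z)>r]\le F(\xi(s,r),\zeta(s)).
\end{equation}
At $s=0$ this gives $\Pr[S>r]\le\alpha^{r-B(0)}$, a bound that holds
trivially when $\xi(0,r)>\Xi$. Lemma~\ref{lem:smooth} gives
$B(0)\le2u-H/\lambda+C$, so the claim implies the theorem.

\paragraph{One step of the recursion.}
We prove \eqref{eq:claim} by induction on the depth. Abbreviate
$\xi=\xi(s,r)$, $\zeta=\zeta(s)$ and $Z=\sqrt{\omega(\xi)}$. If
$\xi\ge2$ then $F\ge1$, so assume $\xi<2$. Put $r'=r-\beta(s)$.

By \eqref{eq:eta} we have $K(\eps)|\beta'|\le\beta$. Since also
$\beta'\ge-\eta\beta$, it follows that
$\lambda B(s)\ge\int_s^\infty\beta\ge\beta(s)/\eta$. Therefore
\[
\lambda r'=\lambda B(s)-\beta(s)\ln(\xi/\alpha)
\ge\beta(s)(1/\eta-\ln\Xi)\ge0 .
\]
This settles the base case $S(z)=0$. It also shows that calls of size $0$
never exceed $r'$, so they contribute zero to all sums below. In the
inductive case, $S(z)>r$ requires some call to have span greater than
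$r'$.

For $t\ge0$ let $\hat\xi(t)=\xi(s+t,r')$, so that
$\hat\xi(0)=\xi/\alpha<\Xi$. Differentiating, with $\eps$ and $\beta$
evaluated at $s+t$, gives
\begin{equation}\label{eq:ode}
(\ln\hat\xi)'=-2-D\eps+\big(K(\eps)+\ln\hat\xi\big)\frac{|\beta'|}{\beta}
\le-2-D\eps+\eps\big(K(\eps)+\ln\hat\xi\big)_+ .
\end{equation}
By \eqref{eq:eta} this is at most $-1$ as long as $\hat\xi\le\Xi$. Hence
$\hat\xi(t)\le e^{-t}\xi/\alpha$ for all $t\ge0$. Inserting
\eqref{eq:dual} and \eqref{eq:decay} in \eqref{eq:ode}, we get
\begin{equation}\label{eq:ode2}
(\ln\hat\xi)'(t)\le-2-D\eps(s+t)+2C_1Ze^{-t/4}\sqrt{\eps(s+t)} .
\end{equation}

Given the split, let $t_i=\ln(1/p_i)$, $\xi_i=\hat\xi(t_i)$ and
$\zeta_i=\zeta(s+t_i)$. Note that $e^{-2t_i}\xi/\alpha=a_i\xi$ and
$\zeta_i\le e^{\eta t_i}\zeta$. Let $P_i$ be the conditional probability
that call $i$ has span greater than $r'$. By induction,
$P_i\le F(\xi_i,\zeta_i)$. There are two cases.

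\paragraph{Case 1: $Z\le M\zeta$.}
Here $Ze^{-t/4}\le ML\sqrt{\eps(s+t)}$, because $|(\ln\eps)'|\le2\eta$.
So \eqref{eq:ode2} and \eqref{eq:D} give
\[
\xi_i\le a_i\xi\exp\Big(-\frac D2\int_0^{t_i}\eps(s+t)\,dt\Big).
\]
We show that $P_i\le a_iF(\xi,\zeta)$ for each $i$. The union bound and
$\E\sum a_i\le1$ then give \eqref{eq:claim}.

If $t_i\le\lambda/4$, then $a_i\ge e^{\lambda/2}$. By \eqref{eq:elastic}
we have $\sqrt{\omega(a_i\xi)}\ge e^{\lambda/8}Z$, while
$\zeta_i\le e^{\lambda/8}\zeta$. Thus
$f(a_i\xi,\zeta_i)\le f(\xi,\zeta)$, and
$P_i\le F(a_i\xi,\zeta_i)\le a_iF(\xi,\zeta)$.

If $t_i>\lambda/4$, the integral is at least
$(\lambda/4)e^{-\lambda/16}\eps(s)$. By \eqref{eq:D},
\[
P_i\le\xi_i\le a_i\xi\,e^{-2cM^2\zeta^2}\le a_i\xi\,e^{-2cZ^2}
\le a_i\xi(1-cZ^2)\le a_iF(\xi,\zeta),
\]
where we used $cZ^2\le1/2$.

\paragraph{Case 2: $Z>M\zeta$.}
Since $\sqrt{\eps(s+t)}\le e^{t/8}\sqrt{\eps(s)}$, the last term of
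\eqref{eq:ode2} has integral over $[0,\infty)$ at most
\[
g:=16C_1Z\sqrt{\eps(s)}=c\delta Z\zeta .
\]
Hence $\xi_i\le e^ga_i\xi$. Put $v_i=F(a_i\xi,\zeta_i)$, which lies in
$[a_i\xi/2,\Xi]$, with $v_i=0$ for a call of size $0$. The monotonicity
of $F$ and of $f$ gives $P_i\le e^gv_i$.

Given the split, the probability that some call exceeds $r'$ is at most
\[
\sum_iP_i-\chi P_1P_2
\le e^g\Big(\sum_ie^{-g}P_i-\frac\chi\Xi\,(e^{-g}P_1)(e^{-g}P_2)\Big)
\le e^g\Big(\sum_iv_i-\frac\chi\Xi\,v_1v_2\Big).
\]
This is the only use of independence. The last step holds because
$v_1+v_2-v_1v_2/\Xi$ is non-decreasing in each variable on $[0,\Xi]^2$.
Taking expectations, $\Pr[S(z)>r]\le e^g\xi\,Y$, where
\[
Y=\E\sum_ia_if(a_i\xi,\zeta_i)-\frac{\chi\nu\xi}{4\Xi}.
\]

Let $y_i$ and $X$ be as in Lemma~\ref{lem:drift}. By \eqref{eq:decay},
$\sqrt{y_i}\le C_1e^{-t_i/2}$, and so
\[
\sqrt{y_i}\,(e^{\eta t_i}-1)\le C_1\eta\,t_ie^{-3t_i/8}
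\le C_1\eta\le\delta/4 .
\]
That lemma therefore gives
$\E\sum a_i\sqrt{y_i}\,\zeta_i\le\zeta(1-3\delta/4+X)$. Using
$(Z\sqrt{y_i}-\zeta_i)_+^2\ge Z^2y_i-2Z\sqrt{y_i}\,\zeta_i$, we find
\begin{align*}
Y&\le1-\sigma-\frac{\chi\nu\xi}{4\Xi}-cZ^2\,\E\sum_ia_iy_i
  +2cZ\zeta\big(1-\tfrac34\delta+X\big)\\
&\le1-cZ^2(1+X)+2cZ\zeta\big(1-\tfrac34\delta+X\big)
  &&\text{(by \eqref{eq:c})}\\
&\le1-c(Z-\zeta)^2+c\zeta^2-\tfrac32c\delta Z\zeta
  &&\text{(as $X\ge0$ and $Z\ge2\zeta$)}\\
&\le f(\xi,\zeta)-g
  &&\text{(as $\zeta\le\delta Z/2$).}
\end{align*}
Since $f\le1$, we conclude that
$\Pr[S(z)>r]\le e^g(1-g)F(\xi,\zeta)\le F(\xi,\zeta)$. This proves
\eqref{eq:claim}.

\paragraph{Regime D.}
Here $K=0$. Take $D=\ln\Xi$, any $\eta\le1/8$ satisfying \eqref{eq:eta},
and $F=\xi$. The argument up to \eqref{eq:ode} is unchanged, and
\eqref{eq:ode} gives $(\ln\hat\xi)'\le-2$. Thus $P_i\le a_i\xi$, and the
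union bound completes the induction.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together prove
Theorem~\ref{thm:main}.

\section{Examples}\label{sec:examples}

We now evaluate Theorem~\ref{thm:main} for the two span tolls used in
\cite{Tas}. The statements concern the worst recurrence allowed by
\eqref{eq:hyp}, and not quicksort or search trees themselves. We write
$\asymp$ for equality up to factors depending only on $\alpha$.

\paragraph{The quicksort toll}
Let $b(y)=\ln_+y$ and let $x$ be large. All the nonzero $\pi_j$ equal
$\lambda/\ln x$, except that the last may be smaller. Hence
\[
u(x)=\frac{\ln^2x}{2\lambda}+O(\ln x),\qquad H(x)=K(1/\ln x)+O(1).
\]
This gives the formula for the expectation in the introduction. For
$w\ge0$ it also gives
\[
\sup\Pr[S>2u(x)+w\ln x]\asymp\alpha^w/\Phi(x),
\]
where $\Phi(x)$ is as follows.
\begin{center}
\begin{tabular}{l|cccc}
 & $\alpha\le1/2$ & $1/2<\alpha<3/4$ & $\alpha=3/4$ & $\alpha>3/4$\\
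\hline
independent & $\ln x$ & $\ln x$ & $\ln x\,\ln\ln x$
  & $(\ln x)^{1/\theta}$\\
coupled & $1$ & $(\ln x)^{1/\theta}$ & $\ln x$ & $(\ln x)^{1/\theta}$
\end{tabular}
\end{center}
At the same threshold, Theorem~\ref{thm:tas} gives a bound of order
$\sqrt x\,\alpha^w$. For $\alpha=7/8$, the value used in \cite{Tas}, the
exponent is $1/\theta\approx1.45$.

For $\alpha\le3/4$ the ratio of the two rows is unbounded. In that range
no argument that uses only the marginal laws of the calls can give the
right order for independent calls. For $\alpha>3/4$ both models are in
regime C, so they agree up to a constant factor for every toll.

\paragraph{Height of search trees}
Let $b(y)=1$ for $y>1$. Then $\pi$ is a point mass, so $H(x)=0$, and
$u(x)=\lceil\ln x/\lambda\rceil$. In both models,
\[
\sup\Pr[S>u(x)+w]\asymp\min(1,x\alpha^w).
\]
So the height bound in \cite{Tas} cannot be improved by more than a
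constant factor from \eqref{eq:hyp} alone.

\paragraph{Two tolls with the same deterministic solution}
Fix a large $x$. Compare the toll $\ln_+y$ with the toll that equals
$\ln x$ for $y>\sqrt x$ and $0$ otherwise. They have the same $b(x)$, and
the same $u(x)$ up to $O(b(x))$. The second has $H(x)=0$, so for $w\ge0$
its worst-case tail at $2u(x)+w\ln x$ is larger by a factor of order
$\Phi(x)$. Outside regime D, a bound that sees the toll only through
$u(x)$ and $b(x)$ therefore cannot be sharp for all tolls.

\section{Conclusion and Related Work}\label{sec:conclusion}

We have found the order of the best span bound available from
\eqref{eq:hyp}, for every non-decreasing toll. The theorems of \cite{Tas}
also allow a nonlinear bound $m(x)$ on the expected maximum, other
superadditive measures of size, and work recurrences. We have not treated
those cases. Our examples may discard part of the input, as
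\eqref{eq:hyp} permits, and we make no claim of sharpness for the smaller
class of binary splits that conserve size exactly.

Karp's bound for a single call is tight \cite{Karp}, and our wait move is
the familiar extremal case of Markov's inequality. Karpinski and
Zimmermann~\cite{KZ} gave earlier bounds for parallel recurrences.
Chaudhuri and Dubhashi~\cite{CD} weakened Karp's hypotheses for one call.
Tassarotti and Harper~\cite{TH} formally verified Karp's theorem and its
extensions to span and work. Wang et al.~\cite{Wang} and Sun et
al.~\cite{Sun} obtain tails sharper than Karp's by using exponential
moments of the given splitting law. These papers give upper bounds. We
know of no earlier determination, up to constant factors, of the
worst-case span tail under \eqref{eq:hyp}.

A toll that shrinks along the recursion resembles a branching process
with decreasing variance. For branching Brownian motion run for time $T$,
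Fang and Zeitouni~\cite{FZ} found a slowdown of order $T^{1/3}$. Maillard
and Zeitouni~\cite{MZ} located the maximum up to $O(1)$, and
Mallein~\cite{Mallein} treated branching random walks. We borrow from
this literature the idea of measuring distance from a curved barrier. In
those papers the reproduction law is prescribed. Here it is chosen
adversarially at each node, and with $T=\ln x$ scales the slowdown is
$O(\ln T)$ tolls.

The threshold $3/4$ has an interpretation in the theory of multiplicative
cascades \cite{KP,Liu}. For the branch move,
$\E\sum a_i^{1+t}=\E A^t$. Thus $\alpha<3/4$ is the classical condition
for the cascade with weights $a_i$ to be bounded in $L^2$, and
$1+\theta$ is its critical moment. Our proofs do not use these results.

\end{document}
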